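\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Max}{\mathrm{Max}}
\newcommand{\Sum}{\mathrm{Sum}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ldim}{\mathrm{Ldim}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\Crit}{\mathrm{Crit}}
\newcommand{\AUC}{\mathrm{AUC}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\title{Unbounded Domains in the Shuffle Model of Differential Privacy:\\ Separations, Summation, and Learnability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a finite domain, the shuffle model of differential privacy can simulate a trusted curator. A curator, however, can often work with no prior bound on the data. We show that on unbounded domains the two models differ, however many rounds and messages are used. Estimating a rank statistic of integers, or the mean of a Gaussian of unknown scale, takes $\Omega(1/\delta)$ users in every $(\eps,\delta)$-private shuffle protocol that halts with probability one. For constant $\eps$, a curator needs $O(1)$ and $O(\log(1/\delta))$ users, respectively. The proof is a limit theorem in which $\delta$ accumulates linearly over the users, rather than exponentially as in group privacy.

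We then determine what remains possible for summation and for learning. For summation over $\N$ with small $\delta$ and $n\geq 1/\delta$ users, the optimal error is $\max_i x_i\cdot\Theta(1/\delta)$ in one round, and also in any number of rounds if the messages and the shared randomness are finite strings. Two rounds and an infinite shared random tape achieve the central error $\max_i x_i\cdot\Theta(\log(1/\delta)/\eps)$. On countable domains, with $\delta^{-o(1)}$ users, these three kinds of protocols PAC learn exactly the classes learnable with pure privacy, the finite classes, and the classes of finite Littlestone dimension. Our protocols are information-theoretic, and we do not bound their computation or communication.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the \textit{shuffle model} \cite{Bit17,CSU19,EFM19} of \textit{differential privacy} (DP), users send messages to an untrusted analyzer through a channel that hides who sent what. Its purpose is to obtain the accuracy of the \textit{central model} without a trusted curator. On finite domains this is always possible if enough messages are allowed. Two rounds suffice to simulate any central mechanism \cite{BHNS20}, and Bitansky, Erabelli, Garg and Ishai \cite{BEGI25} recently showed that one round does too.

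\textbf{Unbounded Domains.~}
Many central mechanisms need no bound on the data. A curator can find frequent strings of any length \cite{Vad17}, estimate a Gaussian with arbitrary parameters \cite{KV18}, learn any class of finite Littlestone dimension \cite{BLM20}, and add up integers with an error that scales with the largest one present \cite{DY23}.

Dong, Luo, Fanti, Shi and Yi \cite{DLFSY24} brought the last of these close to the shuffle model. For $D=(x_1,\dots,x_n)\in\{0,\dots,U\}^n$, their one-round protocol estimates $\Sum(D)=\sum_i x_i$ with error $O(\Max(D)\log\log U/\eps)$, where $\Max(D)=\max_i x_i$. The bound $U$ costs very little, but it must be finite. They observe that no known shuffle protocol handles an unbounded domain, for summation or any other problem. They also ask for the best \textit{optimality ratio}, the factor multiplying $\Max(D)$, when $\delta>0$.

One might expect interaction to remove the difficulty. The users could first agree privately on a finite range that holds most of their data, and then use a protocol for that range. In fact, no separation from the central model was known that allows any number of messages and does not require robustness to corrupt users. Chen, Ghazi, Kumar and Manurangsi \cite{CGKM21} asked for one, and \cite{BEGI25} rules one out on finite domains.

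\textbf{Problem Statement.~}
Can the shuffle model replace a trusted curator when the domain is unbounded? If not, what can it do there, and which resources does it need?

\subsection{Our results}

It cannot replace the curator, and what it can do depends on two resources: a second round and an infinite shared random tape. We call a protocol \textit{finitary} if its messages and its shared randomness are finite bit strings, with no bound on their lengths. A \textit{general} protocol may use arbitrary shared randomness and arbitrary messages, including real numbers. Every protocol must halt with probability one on every dataset.

Our lower bounds rest on one observation. A view of the analyzer can be attributed to the senders in only finitely many ways, so its likelihood is a finite sum of products with one factor per user. This lets us move the users' inputs to a limit one at a time. Each move loses probability mass at most $\delta$, whatever the value of $\eps$.

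\begin{table}[ht]
\centering
\renewcommand\arraystretch{1.25}
\resizebox{\linewidth}{!}{
\begin{tabular}{l|c|c|c||c}
\hline
 & Finitary, & General, & General, & Central model\\
 & any number of rounds & one round & two or more rounds & (known)\\
\hline\hline
Rank statistic on $\N$: users & $\Theta(1/\delta)$ & $\Theta(1/\delta)$ & $\Theta(1/\delta)$ & $O(1)$\\
\hline
Gaussian mean: users & $\Omega(1/\delta)$ & $\Theta(1/\delta)$ & $\Theta(1/\delta)$ & $O(\log(1/\delta))$\\
\hline
Sum on $\N$: optimality ratio & $\Theta(1/\delta)$ & $\Theta(1/\delta)$ & $\Theta(\log(1/\delta))$ & $\Theta(\log(1/\delta))$\\
\hline
Learnable classes & finite & pure-DP learnable & finite $\Ldim$ & finite $\Ldim$\\
\hline
\end{tabular}}
\caption{Results for constant $\eps$ and $\delta\to0$. The third row assumes $n\geq1/\delta$. The last row concerns countable domains and $\delta^{-o(1)}$ users, and $\Ldim$ is the Littlestone dimension.}
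\label{tab:results}
\end{table}

\subsubsection{Contributions}
Table~\ref{tab:results} summarizes the three contributions.

\textbf{(1) Separation from the central model.}
Every general protocol needs $\Omega(1/\delta)$ users to estimate the Mann--Whitney rank statistic on $\N$ (Theorem~\ref{th:auc}), a task that a curator solves with pure DP and $O(1/\eps)$ users. The same bound holds for estimating a Gaussian mean within $O(\sigma)$ when the standard deviation $\sigma$ may be arbitrarily small (Theorem~\ref{th:gauss}). Both bounds are attained by publishing each record with probability $\delta$, so nothing improves on that trivial protocol by more than a constant factor. For finitary protocols on countable domains we prove a structure theorem. Up to total variation distance arbitrarily close to $n\delta$, the view depends on the inputs only through a finite partition of the domain (Theorem~\ref{th:finite}).

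\smallskip
\textbf{(2) Sum estimation.}
For $U=\infty$, $\eps\leq1$ and $\delta\leq\min(\eps^2,1/100)$, we determine the optimality ratio up to a constant (Theorem~\ref{th:sum}). It is $\Theta(\min(n,1/\delta))$ for one-round protocols and for finitary protocols. It is $\Theta(\min(n,\log(1/\delta)/\eps))$ for general two-round protocols. Thus the second round, which \cite{DLFSY24} eliminates for finite $U$, is worth an exponential factor when $U=\infty$.

\smallskip
\textbf{(3) Learning.}
We characterize PAC learnability on countable domains in all three models (Theorem~\ref{th:learn}). The main step is a positive result: two rounds and a shared tape learn every class of Littlestone dimension $d$ with $\mathrm{poly}(d,1/\alpha,1/\eps,\log(1/\delta))$ users, where $\alpha$ is the error. Each user holds only one example. We show that a single example can nevertheless name a bounded list of finite subclasses, and that a few popular entries of these lists are enough to learn the target.

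\smallskip
Our lower bounds concern one protocol that must serve an infinite domain. They give no bound for a fixed finite $U$, where \cite{BEGI25} excludes a separation.

\section{Related Work}

Known separations from the central model restrict the number of messages \cite{CSU19,BHNS20,CGKM21}, or require privacy when users drop out or collude \cite{BCJM21,CU21,BHNS20}. Without such restrictions, even histogram error can be independent of the size of a finite domain \cite{BC20}. Two of these works are particularly close to ours. Chen et al.~\cite{CGKM21} show that a one-round randomizer with few messages is dominated by a fixed distribution, and Section~\ref{sec:strawman} is a direct extension of their argument. Beimel, Haitner, Nissim and Stemmer \cite{BHNS20} separate one round from two, with constantly many messages, for finding an element common to all users. The idea of hashing first and revealing later, which we use in Section~\ref{sec:tworound}, is theirs.

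In cryptography, Chor and Kushilevitz \cite{CK93} proved that secret sharing is impossible on countably infinite domains, and Lindell, Nissim and Orlandi \cite{LNO13} studied when secure computation can hide input lengths. These results concern stronger notions of secrecy. DP allows a protocol to reveal lengths or values that many users share, and our upper bounds rely on this.

Some tasks on infinite domains are impossible even for a curator, such as finding an interior point or learning thresholds \cite{BNSV15,ALMM19}. Like those proofs, ours use inputs of very different sizes, but they apply to tasks that a curator solves. Central learnability is characterized by probabilistic representations under pure DP \cite{BNS13a,FX15}, and by the Littlestone dimension under approximate DP \cite{ALMM19,BLM20}. See \cite{GGKM21a,MY26} for the sample complexity.

\section{Preliminaries}

We write $\N=\{0,1,\dots\}$, $[n]=\{1,\dots,n\}$, and $\TV$ for total variation distance. All spaces are standard Borel, all maps are measurable, and $n\geq2$.

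\subsection{Differential Privacy}

Two distributions are \textit{$(\eps,\delta)$-indistinguishable} if the probability of every event under either one is at most $e^\eps$ times its probability under the other, plus $\delta$. A mechanism on $\X^n$ is \textit{$(\eps,\delta)$-DP} if its outputs on datasets that differ in one entry are $(\eps,\delta)$-indistinguishable. We use post-processing, basic adaptive composition, and the following standard facts (see \cite{Vad17}).

\begin{lemma}[Group Privacy]
\label{lm:group}
If $\mathcal M$ is $(\eps,\delta)$-DP and $D,D'$ differ in $t$ entries, then $\Pr[\mathcal M(D)\in E]\leq e^{t\eps}\Pr[\mathcal M(D')\in E]+\delta e^{t\eps}/\eps$ for every event $E$.
\end{lemma}

\begin{lemma}[Truncated Laplace Noise]
\label{lm:noise}
For $\eps\leq1$, $0<\delta\leq1/2$ and an integer $\Delta\geq1$, there are an integer $B=O(\log(1/\delta)/\eps)$ and an integer random variable $Z$ with $|Z|\leq B\Delta$ such that $Z$ and $Z+s$ are $(\eps,\delta)$-indistinguishable for all integers $|s|\leq\Delta$.
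\end{lemma}

\subsection{Interactive Shuffle Protocols}

All parties know a shared random variable $\omega$. User $i$ holds an input $x_i$ and an independent private random tape, and different users may run different programs. In each round every user submits a finite multiset of messages, and the shuffler publishes the union of these multisets. A user's messages may depend on its input, its tape, $\omega$, and everything published so far. After each round, the public information determines whether the protocol halts. It must halt with probability one on every dataset, but the expected numbers of rounds and messages may be infinite.

The \textit{view} consists of $\omega$ and the published multisets. The \textit{transcript} also records who sent each message. We write $P_D$ for the law of the view on dataset $D$. The protocol is $(\eps,\delta)$-DP if its view is, and its output is a randomized function of the view. Broadcasts by the analyzer need no separate treatment, since the users see the whole view and any of them can publish random coins.

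\subsection{Shuffle Protocols on Finite Domains}

\begin{lemma}[Universality \cite{BEGI25}]
\label{lm:universal}
Let $f$ be a function of $n$ inputs from finite sets, and let $\eta>0$. There are a one-round finitary protocol and a randomized simulator $\mathrm{Sim}$ such that, on every $D$, the output is $f(D)$ with probability at least $1-\eta$, and the view is within distance $\eta$ of $\mathrm{Sim}(f(D))$ in total variation.
\end{lemma}

The lemma extends to randomized $f$ with finite range. One user appends random bits to its input, and enough bits approximate $f$ to any desired accuracy.

\section{A Straw-man Argument for One Round}
\label{sec:strawman}

We begin with a simple argument that handles one round. Fix a dataset $D_0$, and let $\mathcal D_t$ be the set of datasets that agree with $D_0$ outside the first $t$ entries.

\begin{definition}
A family of distributions is \emph{$\theta$-dominated} if for every $\eta>0$ there are a distribution $Q$ and $K<\infty$ such that $P(E)\leq K\,Q(E)+\theta+\eta$ for all $P$ in the family and all events $E$.
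\end{definition}

Domination is preserved by randomized post-processing. Group privacy gives it with $\theta=\delta e^{t\eps}/\eps$, which is vacuous once $t>\ln(1/\delta)/\eps$. The argument of \cite[Lemma 1.8]{CGKM21}, with a truncation on the number of messages, gives much more.

\begin{lemma}
\label{lm:oneround}
For every general one-round $(\eps,\delta)$-DP protocol, $\{P_D:D\in\mathcal D_t\}$ is $t\delta$-dominated.
\end{lemma}

\begin{proof}
Let $S$ be the multiset published on $D_0$, and choose $M$ with $e^\eps\Pr[|S|>M]\leq\eta/t$. Let $R_0$ be the law of $(\omega,S')$, where $S'$ keeps each message of $S$ independently with probability $1/2$. Let $R$ be the joint law of $\omega$ and the messages of user $i$ on some input $x$.

Fix an event $E$. Consider the event that more than $M$ messages are published, or that some sub-multiset of the published messages, paired with $\omega$, lies in $E$. Its probability on $D_0$ is at most $\Pr[|S|>M]+2^MR_0(E)$. When entry $i$ of $D_0$ is replaced by $x$, its probability is at least $R(E)$. Hence
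\[R(E)\leq K_0R_0(E)+\delta+\eta/t,\qquad K_0=e^\eps2^M.\]
So $R=R'+R''$ for nonnegative measures with $R'\leq K_0R_0$ and $R''$ of mass at most $\delta+\eta/t$.

Now take $D\in\mathcal D_t$. With probability at most $t\delta+\eta$, one of the first $t$ users draws from its part $R''$. The users are independent given $\omega$. So the rest of $P_D$ is at most $K_0^tQ$, where $Q$ is the law of the view when the first $t$ users draw independently from $R_0(\cdot\mid\omega)$ and the others follow $D_0$.
\end{proof}

With interaction, a user's behavior depends on what the others have sent, so its behavior next to $D_0$ says little about its behavior on $D$. In fact, Lemma~\ref{lm:oneround} is false for two rounds, as Theorem~\ref{th:sum} will show. Interactive protocols need a different statement.

\section{Our Limit Theorem}
\label{sec:limit}

Fix a general $(\eps,\delta)$-DP protocol and a reference distribution $\lambda$ on $\X$. The \textit{reference execution} runs the protocol on i.i.d.\ inputs from $\lambda$. Let $Q$ denote its law, $\tau$ its transcript, and $v$ its view.

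\subsection{Factoring the Likelihood}

For a distribution $\nu$ with a density with respect to $\lambda$, define the \textit{factor} of user $i$ by
\[\phi_i^\nu(\tau)=\E_Q\Big[\frac{d\nu}{d\lambda}(x_i)\;\Big|\;\tau\Big].\]
It is nonnegative, has mean $1$ under $Q$, and is linear in $\nu$. We write $\phi_i^x$ when $\nu$ is a point mass at an atom $x$ of $\lambda$.

Sort the messages of each round in a fixed measurable order. A transcript is then a pair $(v,a)$, where $a$ lists the senders. A halted execution has finitely many messages, so only finitely many $a$ are compatible with a given $v$. Put $w_a(v)=Q[a\mid v]$.

\begin{lemma}
\label{lm:factor}
If the inputs are independent with $x_i\sim\nu_i\ll\lambda$, then the view has density
\[\psi(v)=\sum_a w_a(v)\prod_{i=1}^n\phi_i^{\nu_i}(v,a)\]
with respect to $Q$. The sum has finitely many terms for each $v$.
\end{lemma}

\begin{proof}
We use the rectangle property of communication protocols. Let $Y_i$ consist of the input and the tape of user $i$. Under $Q$, the $Y_i$ are independent given $\omega$. Suppose they are independent given the transcript so far. Given that transcript, the next messages of user $i$ are a function of $Y_i$ alone, so conditioning on them preserves independence. The transcript so far also determines whether the protocol has halted. Hence the $Y_i$ are independent given $\tau$.

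The density of the transcript is therefore $\E_Q[\prod_i\frac{d\nu_i}{d\lambda}(x_i)\mid\tau]=\prod_i\phi_i^{\nu_i}(\tau)$. Taking the conditional expectation given $v$ proves the lemma.
\end{proof}

\subsection{Taking Limits One User at a Time}

Say that a sequence $\nu^1,\nu^2,\ldots\ll\lambda$ \textit{settles} for user $i$ if $\phi_i^{\nu^j}$ converges $Q$-almost surely as $j\to\infty$. The limit is finite almost surely, by Fatou's lemma. The distributions themselves need not converge, and their supports may be disjoint.

If the users' sequences settle, then the densities of the view converge pointwise, because the sum in Lemma~\ref{lm:factor} is finite. This step has no analogue for a curator. Pointwise convergence would still allow all the mass to escape to ever rarer views. Privacy limits this loss to $\delta$ per user.

\begin{theorem}
\label{th:limit}
Suppose that $(\nu_i^j)_{j\geq1}$ settles for user $i$, for each $i\leq t$, and give each other user a fixed distribution $\nu_i\ll\lambda$. For $k=(k_1,\dots,k_t)$, let $P_k$ be the law of the view when the inputs are independent and $x_i\sim\nu_i^{k_i}$ for $i\leq t$. There is a measure $P_\infty\ll Q$, of mass between $1-t\delta$ and $1$, such that uniformly over events $E$,
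\[P_\infty(E)-o(1)\;\leq\;P_k(E)\;\leq\;P_\infty(E)+t\delta+o(1)\qquad\text{as }\min_ik_i\to\infty.\]
In particular, $\TV(P_k,P_{k'})\leq t\delta+o(1)$ as all entries of $k$ and $k'$ tend to infinity.
\end{theorem}

\begin{proof}
For $k\in\{1,2,\dots,\infty\}^t$, define $\psi_k$ by the formula of Lemma~\ref{lm:factor}, using the limiting factor wherever $k_i=\infty$. For $Q$-almost every $v$, all factors converge at every $(v,a)$ with $w_a(v)>0$. So $k\mapsto\psi_k(v)$ is continuous for almost every $v$. By Fatou's lemma, $\int\psi_k\,dQ\leq1$.

First, if $k$ and $k'$ differ in one coordinate, then
\begin{equation}
\label{eq:dp}
\int(\psi_k-e^\eps\psi_{k'})_+\,dQ\leq\delta.
\end{equation}
For finite $k,k'$ this is the DP inequality, averaged over a coupling of the two random datasets that agrees outside one entry. In general, replace every $\infty$ by $j$, let $j\to\infty$, and apply Fatou's lemma.

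Next, we claim that $\int\psi_k\,dQ\geq1-s\delta$ if $k$ has $s$ infinite coordinates. For $s=0$, $\psi_k$ is a probability density. For $s>0$, choose an infinite coordinate, and let $k(j)$ be $k$ with that coordinate set to $j$. By induction and \eqref{eq:dp},
\[\int\min\big(\psi_{k(j)},\,e^\eps\psi_{k(1)}\big)\,dQ\;\geq\;1-(s-1)\delta-\delta.\]
The integrands are bounded by the integrable function $e^\eps\psi_{k(1)}$, and they converge to a function that is at most $\psi_k$. Dominated convergence proves the claim. The factor $e^\eps$ appears only in the dominating function, which is why it does not accumulate.

Finally, let $P_\infty$ have density $\psi_\infty=\psi_{(\infty,\dots,\infty)}$. Dominated convergence gives $\int(\psi_\infty-\psi_k)_+\,dQ\to0$, which is the lower bound on $P_k(E)$. Applying it to the complement of $E$ gives the upper bound.
\end{proof}

\section{Separations from the Central Model}
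\label{sec:sep}

To use Theorem~\ref{th:limit} we need sequences that settle. We obtain them in three ways: by averaging, by differentiation, and by compactness. All results in this section hold for every finite $\eps$ and any number of rounds.

\subsection{Rank Statistics}

For even $n$ and $D\in\N^n$, the Mann--Whitney statistic, also called the area under the ROC curve, is
\[\AUC(D)=\frac4{n^2}\,\big|\{(i,j):i\leq n/2<j,\ x_i<x_j\}\big|.\]
Its sensitivity is $2/n$, so the Laplace mechanism estimates it with pure DP and error $O(1/(\eps n))$. In the shuffle model, each user can publish its index and value with probability $\delta$. This achieves any constant error with $O(1/\delta)$ users.

For the lower bound we use Koml\'os's theorem \cite{Kom67}: every $L^1$-bounded sequence of random variables has a subsequence such that the Ces\`aro means of this subsequence, and of each further subsequence, converge almost surely to the same integrable limit.

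\begin{theorem}
\label{th:auc}
If a general $(\eps,\delta)$-DP protocol estimates $\AUC(D)$ with error less than $1/2$, with probability at least $2/3$ for every $D\in\N^n$, then $n\geq1/(3\delta)$.
\end{theorem}

\begin{proof}
Let $\lambda$ have full support on $\N$. Apply Koml\'os's theorem to $(\phi_i^x)_{x\in\N}$ for $i=1,\dots,n$ in turn. This gives $y_1<y_2<\cdots$ such that $A_{i,s}=\frac1s\sum_{r\leq s}\phi_i^{y_r}$ converges almost surely for every $i$. Let $\nu^j$ be uniform on $\{y_r:2^j<r\leq2^{j+1}\}$. Then $\phi_i^{\nu^j}=2A_{i,2^{j+1}}-A_{i,2^j}$, so $(\nu^j)$ settles for every user.

If the first half of the users draw from $\nu^j$ and the second half from $\nu^{j+1}$, then $\AUC=1$. If the halves are exchanged, then $\AUC=0$. By accuracy, the two views are at distance at least $1/3$. By Theorem~\ref{th:limit}, their distance is at most $n\delta+o(1)$ as $j\to\infty$.
\end{proof}

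\subsection{Gaussian Mean Estimation}

Given i.i.d.\ samples from $\mathcal N(\mu,\sigma^2)$, with no bound on either parameter, a curator can estimate $\mu$ within $O(\sigma)$ from $O(\log(1/\delta))$ samples for constant $\eps$ \cite{KV18}. Publishing each sample with probability $\delta$ does so with $O(1/\delta)$ users. This is optimal in the shuffle model, even when $\mu$ and $\sigma$ are known to lie in $[0,1]$.

\begin{theorem}
\label{th:gauss}
Let $\hat\mu$ be the output of a general $(\eps,\delta)$-DP protocol on $n$ i.i.d.\ samples from $\mathcal N(\mu,\sigma^2)$. For almost every $\mu\in[0,1]$ and every $C>0$,
\[\limsup_{\sigma\to0}\ \Pr\big[|\hat\mu-\mu|\leq C\sigma\big]\leq n\delta.\]
\end{theorem}

\begin{proof}
Let $g_\sigma$ be the density of $\mathcal N(0,\sigma^2)$, and take $\lambda=\mathcal N(0,1)$. Let $\lambda_i^\tau$ be the conditional law of $x_i$ given $\tau$ under $Q$. Then
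\[\phi_i^{\mathcal N(\mu,\sigma^2)}(\tau)=\int \frac{g_\sigma(x-\mu)}{g_1(x)}\,\lambda_i^\tau(dx).\]
Fix $\tau$ and let $\sigma\to0$. For $\mu\in[0,1]$, the integrand tends to zero uniformly outside $[-1,2]$. On $[-1,2]$, the integral is the convolution of $g_\sigma$ with a finite measure. This converges for almost every $\mu$, by the differentiation theorem for measures \cite[Ch.~III]{Ste70}. By Fubini's theorem, for almost every $\mu$ all $n$ factors converge $Q$-almost surely.

Fix such a $\mu$, avoiding also the countably many atoms of $\hat\mu$ under $Q$. For any $\sigma_j\to0$, the sequence $\mathcal N(\mu,\sigma_j^2)$ settles for every user. By Theorem~\ref{th:limit}, the success probability at $\sigma_j$ is at most
\[P_\infty\big[|\hat\mu-\mu|\leq C\sigma_j\big]+n\delta+o(1).\]
The first term tends to $P_\infty[\hat\mu=\mu]$, which is zero because $P_\infty\ll Q$.
\end{proof}

\subsection{Finitary Protocols}

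By Lemma~\ref{lm:universal}, a finitary protocol can map each input to one of finitely many colors and then simulate a curator on the colors. Up to distance about $n\delta$, this is all it can do.

\begin{theorem}
\label{th:finite}
For every finitary $(\eps,\delta)$-DP protocol on a countable domain $\X$ and every $\eta>0$:
\begin{enumerate}
\item For every $D_0$ and $t$, there is a finite set $F$ of views with $P_D(F)\geq1-t\delta-\eta$ for all $D\in\mathcal D_t$. In particular, $\{P_D:D\in\mathcal D_t\}$ is $t\delta$-dominated.
\item There is a coloring $\chi$ of $\X$ with finitely many colors such that $\TV(P_D,P_{D'})\leq n\delta+2\eta$ whenever $\chi(x_i)=\chi(x_i')$ for all $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\lambda$ have full support. There are countably many transcripts, and those with $Q(\tau)=0$ have probability zero on every dataset. For the others, $0\leq\phi_i^x(\tau)\leq1/Q(\tau)$. By a diagonal argument, every sequence of inputs has a subsequence that settles.

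For the first statement, enumerate the views and let $F_j$ contain the first $j$. If the statement fails, there are $D^j\in\mathcal D_t$ with $P_{D^j}(F_j)<1-t\delta-\eta$ for all $j$. Pass to a subsequence along which the inputs of each of the first $t$ users settle. Theorem~\ref{th:limit} gives $P_{D^j}(F_j)\geq P_\infty(F_j)-o(1)\geq1-t\delta-o(1)$, a contradiction. Domination follows with the uniform distribution on $F$ and $K=|F|$.

For the second, take $F$ for $t=n$. Only finitely many transcripts have their view in $F$, and each has probability $Q(\tau)\prod_i\phi_i^{x_i}(\tau)$ on $D$. Color $x$ by the finite, bounded vector $(\phi_i^x(\tau))_{i,\tau}$ over these transcripts, rounded to a grid. If the grid is fine enough, equally colored datasets satisfy $\sum_{v\in F}|P_D(v)-P_{D'}(v)|\leq\eta$. The views outside $F$ add at most $n\delta+\eta$.
\end{proof}

\section{Sum Estimation}
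\label{sec:sum}

Theorem~\ref{th:finite} fails for general protocols, because an infinite shared tape can describe a random hash function on all of $\N$. Hashing does not let users compare the order of their values, but it lets them test equality. We first turn this into a general two-round tool.

\subsection{Hash, Compute, Reveal}
\label{sec:tworound}

Suppose that each input $x$ determines a \textit{list} $L(x)$, which is a sequence of at most $k$ distinct \textit{labels} from $\N$, and a \textit{payload} from a fixed finite set. A \textit{two-stage mechanism} is a central mechanism of the following form.
\begin{enumerate}
\item The first stage reads only the lists and payloads. It may use positions within lists, but it handles labels only by copying them and testing them for equality. It produces a \textit{record}, which is a sequence of bounded length of pairs $(a,z)$. Here $a$ occurs in some list, and $z$ comes from a fixed finite set. To some entries, as indicated by $z$, it secretly attaches a \textit{committee}: an ordered tuple of $m\geq2$ distinct users whose lists contain $a$.
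\item For each such entry, the second stage applies a randomized function $f_a$ to the committee's inputs. This function has finite range and reads each input through a finite partition of $\X$. Both the range and the partition may depend on $a$.
\end{enumerate}
The output consists of the record and the values of the functions. The committees are not output.

\begin{lemma}
\label{lm:tworound}
For every $(\eps,\delta)$-DP two-stage mechanism and every $\eta>0$, there is a two-round $(\eps,\delta+\eta)$-DP protocol whose output is within total variation distance $\eta$ of the mechanism's on every dataset. It uses an infinite shared tape, and its messages are finite strings.
\end{lemma}

\begin{proof}
The shared tape defines a uniformly random function $H:\N\to[R]$. On any dataset, $H$ is injective on the labels present except with probability at most $(nk)^2/R$.

In round one, each user supplies its hashed list, its payload, and a private one-time pad. Using Lemma~\ref{lm:universal}, the users run the first stage on the hashed lists. This computation also appoints, for each entry, one user holding its label as the announcer. It outputs the hashed record and, for each user, a fixed-length description of that user's appointments and committee seats, masked with that user's pad.

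In round two, each announcer sends the position of its entry and the unhashed label. The members of a committee recover $a$ from their own lists, so they all know $f_a$. They compute it by Lemma~\ref{lm:universal}, using their seats as identities and tagging their messages with the position of the entry. After a collision or a decoding error, users may act arbitrarily. The protocol always halts after this round.

We simulate the view from the output of the mechanism. Draw $H$, hash the record, replace the masked strings by uniform ones, and run the simulator of round one. Then add the announcements and run the simulator of each $f_a$ on its value.

To check the simulation, fix a dataset and any $H$ that is injective on its labels. The first stage then has the same distribution on hashed labels as on the original ones. The masked strings are uniform and independent of the record and the committees, and round two uses fresh randomness. So the simulated and real views are at distance at most some $\eta'$, namely the collision probability plus the errors in boundedly many uses of Lemma~\ref{lm:universal}. We can make $\eta'$ arbitrarily small, uniformly over datasets. By post-processing, the real view is $(\eps,\delta+(1+e^\eps)\eta')$-DP.
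\end{proof}

\subsection{The Optimality Ratio for $U=\infty$}

A protocol has \textit{ratio} $\rho$ if, for every $D\in\N^n$, it estimates $\Sum(D)$ within $\rho\cdot\Max(D)$ with probability at least $2/3$. The output $0$ has ratio $n$.

We use the dyadic domain partitioning of \cite{DLFSY24}, with the bounded noise and thresholding of stability-based histograms \cite{Vad17}. An input $x\geq1$ has the single label $j=\lceil\log_2x\rceil$ and the payload $\lceil nx/2^j\rceil\in[n]$. The input $0$ has no label. Let $s_j$ be the total payload with label $j$. For each label present, draw $Z_j$ from Lemma~\ref{lm:noise} with parameters $(\eps/2,\delta/8)$ and $\Delta=n$. The record lists, in random order, the pairs $(j,s_j+Z_j)$ with $s_j+Z_j>Bn$. There are no committees. The estimate is the sum of $2^j(s_j+Z_j)/n$ over the record.

\begin{theorem}
\label{th:sum}
Let $0<\eps\leq1$ and $0<\delta\leq\min(\eps^2,1/100)$. The best ratio of an $(\eps,\delta)$-DP protocol for summation over $\N$ is:
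\begin{enumerate}
\item $\Theta(\min(n,\log(1/\delta)/\eps))$ for general protocols with two or more rounds, as in the central model;
\item $\Theta(\min(n,1/\delta))$ for general one-round protocols;
\item $\Theta(\min(n,1/\delta))$ for finitary protocols with two or more rounds.
\end{enumerate}
\end{theorem}

\begin{proof}
For the lower bounds, let $D^j$ consist of $t$ copies of $4^j$ followed by zeros. If $\rho\leq t/2$, then the output on $D^j$ lies in $I_j=[t4^j/2,\,3t4^j/2]$ with probability at least $2/3$. These intervals are disjoint, so any fixed distribution gives them probabilities tending to zero. The family of outputs is therefore not $\theta$-dominated for any $\theta<2/3$.

For $t=\min(n,\lfloor\ln(1/\delta)/(4\eps)\rfloor)$, Lemma~\ref{lm:group} gives domination with $\theta\leq\delta^{1/4}<2/3$. This is the usual packing argument, and it also applies to a curator. For $t=\min(n,\lfloor1/(2\delta)\rfloor)$, Lemma~\ref{lm:oneround} and Theorem~\ref{th:finite} give $\theta\leq1/2$ in cases 2 and 3. In each case $\rho>t/2$.

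For the upper bound in case 1, consider the mechanism above. Its output would be unchanged if we drew $Z_j$ for every $j\in\N$, since $s_j=0$ never passes the threshold. Changing one input changes at most two sums, each by at most $n$. So the mechanism is $(\eps,\delta/4)$-DP, and Lemma~\ref{lm:tworound} gives an $(\eps,\delta/2)$-DP protocol. Rounding the payloads costs at most $2\Max(D)$ in total. A label $j$ that is present contributes further error at most $2B\cdot2^j$, whether or not it enters the record. Since $\sum_j2^j\leq4\Max(D)$ over these labels, the ratio is at most $8B+2$.

For case 2, run only the first round of that protocol. In the same round, each user publishes its label with probability $\delta/2$, which costs $(0,\delta/2)$. The analyzer hashes the published labels and uses the matching entries of the record. A label held by $n_j$ users is unpublished with probability $(1-\delta/2)^{n_j}$. The expected additional error is therefore at most
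\[\sum_j2^jn_j(1-\delta/2)^{n_j}\leq8\Max(D)/\delta.\]
Since $\delta\leq\eps^2$ implies $B=O(1/\delta)$, Markov's inequality gives ratio $O(1/\delta)$.

For case 3, each user first publishes its label with probability $\delta/2$. If no label is published, output $0$. Otherwise let $J$ be the largest published label, and clip all inputs at $2^J$. In expectation, at most $2/\delta$ nonzero inputs are clipped or ignored. The domain is now finite. By Lemmas~\ref{lm:noise} and~\ref{lm:universal}, a second round computes the clipped sum with $(\eps,\delta/2)$-DP and error $O(2^J\log(1/\delta)/\eps)=O(\Max(D)/\delta)$.
\end{proof}

\section{Private Learning}
\label{sec:learn}

Let $\X$ be countable and let $\CC\subseteq\{0,1\}^\X$ be a nonempty concept class. Each user holds $(x_i,c(x_i))$, where $c\in\CC$ and the $x_i$ are i.i.d.\ from an unknown distribution $\pi$. An \textit{$\alpha$-learner} outputs a function $h:\X\to\{0,1\}$ whose error $\pi\{h\neq c\}$ has expectation at most $\alpha$, for all $c$ and $\pi$. Privacy is required on all datasets in $(\X\times\{0,1\})^n$.

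We call $\CC$ \textit{learnable} in a model if, for all $\alpha,\eps\in(0,1]$, the model has $(\eps,\delta)$-DP $\alpha$-learners with $n=\delta^{-o(1)}$ as $\delta\to0$. This is the usual requirement that $\delta$ be negligible in $n$. We call $\CC$ \textit{pure-DP learnable} if it has a central $(\eps,0)$-DP $\alpha$-learner for all $\alpha,\eps$.

The \textit{Littlestone dimension} $\Ldim(\CC)$ is the largest depth of a complete binary tree, with internal nodes labeled by points, in which every root-to-leaf sequence of answers agrees with some concept. We use three known results.
\begin{itemize}
\item A class learnable in the central model has finite Littlestone dimension \cite{ALMM19}.
\item On a finite domain, a class with $\Ldim\leq d$ has a central $(\eps,\delta)$-DP $\alpha$-learner with $\mathrm{poly}(d,1/\alpha,1/\eps,\log(1/\delta))$ samples, regardless of the size of the domain \cite{GGKM21a}.
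\item If $\Ldim(\CC)\leq d$, then $\Ldim\{c\oplus c':c,c'\in\CC\}=O(d)$ \cite{GGKM21b}.
\end{itemize}

The central learners of \cite{BLM20,GGKM21a} compute hypotheses from batches of examples and then look for a popular one. In our setting, the users in a batch cannot pool their unbounded examples. We need popular objects that each user can compute alone.

\subsection{Partitioning a Class into Levels}

We arrange the class into finite levels, which play the role of the dyadic intervals in Section~\ref{sec:sum}. Each concept has few levels at which its approximation changes. Each point has few levels at which any approximation changes on that point. The first fact adapts the bound on mind changes by Cantor--Bendixson rank \cite{LS06}. The second uses the link between thresholds and the Littlestone dimension (see \cite{ALMM19}).

\begin{lemma}
\label{lm:levels}
Let $\Ldim(\CC)\leq d$, where $d\geq1$. There are finite classes $\CC_0,\CC_1,\dots$ of Littlestone dimension at most $d$, and sets $L(x)\subseteq\N$ with $0\in L(x)$ and $|L(x)|\leq2^{O(d)}$, with the following property. Every $c\in\CC$ has approximations $h_a^c\in\CC_a$ for $a\in\N$, and a set $\Crit(c)$ of at most $2d+1$ levels, such that
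\[h_a^c(x)\neq c(x)\quad\Longrightarrow\quad L(x)\cap\Crit(c)\text{ contains a level larger than }a.\]
\end{lemma}

\begin{proof}
Replace $\CC$ by its closure in the product topology. This preserves $\Ldim$, since a tree involves only finitely many points, and it makes $\CC$ compact. For finite $S\subseteq\X$, let $V(c,S)$ be the set of concepts that agree with $c$ on $S$. Define the \textit{rank}
\[r(c)=\min_S\Ldim V(c,S)\in\{0,\dots,d\}.\]
For a nonempty closed set $V\subseteq\CC$, let $\Top(V)$ be its concepts of maximum rank.

We first show that $\Top(V)$ is finite. Otherwise it has an accumulation point $c\in V$. Let $j$ be the maximum rank in $V$. For every finite $S$, the set $V(c,S)$ contains distinct $c_1,c_2\in\Top(V)$, which differ at some point $y$. The sets $V(c_1,S\cup\{y\})$ and $V(c_2,S\cup\{y\})$ lie in $V(c,S)$, disagree at $y$, and each have dimension at least $j$. So $\Ldim V(c,S)\geq j+1$. Thus $r(c)\geq j+1$, a contradiction.

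We now build finite sets $\emptyset=S_0\subseteq S_1\subseteq\cdots$. Given $S_a$, the sets $V_a^c=V(c,S_a)$ form a finite partition of $\CC$. Choose one element of $\Top$ in each part, and let $h_a^c$ be the element chosen in $V_a^c$. Let $\CC_a=\{h_b^c:b\leq a,\ c\in\CC\}$, which is finite. Choose a finite $S_{a+1}\supseteq S_a$ such that:
\begin{enumerate}
\item[(i)] it contains the first $a+1$ points in a fixed enumeration of $\X$;
\item[(ii)] for each $c$, distinct elements of $\Top(V_a^c)$ differ on it;
\item[(iii)] for each $x\in\X$, it contains a point $y$ with $h(y)=h(x)$ for all $h\in\CC_a$.
\end{enumerate}
Define
\[\Crit(c)=\{a\geq1:h_a^c\neq h_{a-1}^c\},\qquad L(x)=\{0\}\cup\{a\geq1:h_a^c(x)\neq h_{a-1}^c(x)\text{ for some }c\}.\]
By (i), $h_b^c(x)=c(x)$ for all large $b$. So if $h_a^c(x)\neq c(x)$, then $h_b^c(x)\neq h_{b-1}^c(x)$ for some $b>a$. This $b$ lies in $L(x)\cap\Crit(c)$, as required.

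To bound $|\Crit(c)|$, let $r_a$ be the maximum rank in $V_a^c$. It is nonincreasing in $a$ and drops at most $d$ times. If $r_{a-2}=r_{a-1}=r_a$, then $\Top(V_a^c)\subseteq\Top(V_{a-1}^c)\subseteq\Top(V_{a-2}^c)$. By (ii) the middle set is a singleton, so $a\notin\Crit(c)$. Each drop thus accounts for at most two critical levels. Counting $a=1$ as well gives $2d+1$.

To bound $|L(x)|$, choose positive levels $a_1<\dots<a_s$ in $L(x)$, with gaps of at least $2$ and $s\geq(|L(x)|-1)/2$. Let $c_i$ witness that $a_i\in L(x)$, and put $g_i=h_{a_i}^{c_i}\oplus h_{a_i-1}^{c_i}$. Then $g_i(x)=1$, and $g_i$ vanishes on $S_{a_i-1}$. By (iii), there is $y_j\in S_{a_j+1}$ that $\CC_{a_j}$ does not distinguish from $x$. For $i\leq j$ we get $g_i(y_j)=g_i(x)=1$. For $i>j$ we have $y_j\in S_{a_i-1}$, so $g_i(y_j)=0$. Hence the $g_i$ are $s$ distinct thresholds on $y_1,\dots,y_s$, and binary search gives a tree of depth $\lfloor\log_2s\rfloor$. The bound for XORs gives $\log_2s=O(d)$.
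\end{proof}

\subsection{Selecting Levels Privately}

Write each $L(x)$ in increasing order, and let $k$ bound its length. Given a finite set $A\ni0$ of selected levels, let $\mathrm{last}_A(x)$ be the last element of $L(x)$ that lies in $A$. Call the later elements of $L(x)$ \textit{active} for $x$. By Lemma~\ref{lm:levels}, the approximation at level $\mathrm{last}_A(x)$ is correct on $x$ unless a critical level is active for $x$. So we want a small $A$ for which each level is rarely active.

Releasing all popular levels would cost a power of $k=2^{O(d)}$. Releasing only the largest is not an option either, since hashing hides the order of labels across lists. Instead we draw popular active levels at random, in the manner of the choosing mechanism \cite{BNS13b,BNSV15}. Two such draws often occur in the same list, and the larger one then deactivates the smaller.

Given $\gamma,\delta\in(0,1/2]$ and $\eps\leq1$, set
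\[\ell=C_0\ln\frac{k}{\gamma\eps\delta},\qquad T=\Big\lceil\frac{128\ell}{\gamma^3}\Big\rceil,\qquad\kappa=\frac{\eps}{2T},\qquad N=\Big\lceil\frac{\ell}{\gamma\kappa}\Big\rceil,\qquad w_\bot=\frac{24kT}{\delta}.\]
Here $C_0$ is a constant large enough that $\ln(100kN/(\gamma\delta))\leq\ell/4$. Note that $N\geq2T$ and $\ell/\gamma\leq\kappa N\leq\ell/\gamma+1$.

The algorithm $\mathrm{Select}$ takes $N$ lists, starts from $A=\{0\}$, and repeats the following $T$ times.
\begin{enumerate}
\item Let $q(a)$ be the number of lists in which $a$ is active.
\item Give each $a$ with $q(a)\geq1$ the weight $e^{\kappa q(a)}$, and give a symbol $\bot$ the weight $w_\bot$.
\item Draw an element with probability proportional to its weight. Add it to $A$ unless it is $\bot$.
\end{enumerate}
It uses only equality of labels and positions within lists, since $0$ is the first entry of every list.

\begin{lemma}
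\label{lm:select}
The sequence of draws of $\mathrm{Select}$ is $(\eps,\delta/2)$-DP. If the lists come from $N$ i.i.d.\ samples of $\pi$, then for every fixed level $b$, the final set $A$ satisfies
\[\E\big[\pi\{x:b\text{ is active for }x\}\big]\leq6\gamma.\]
\end{lemma}

\begin{proof}
For privacy, fix the earlier draws and put $\delta_0=\delta/(8T)$. Between neighboring datasets, each count changes by at most one. The labels with positive count in the first dataset only have total weight at most $ke^\kappa\leq\delta_0w_\bot$, and likewise for the second. So the total weights are within a factor $e^\kappa+\delta_0$ of each other. The laws $p,p'$ of the next draw therefore satisfy
\[p(E)\leq e^\kappa(e^\kappa+\delta_0)p'(E)+\delta_0\leq e^{2\kappa}p'(E)+4\delta_0.\]
Composition over $T$ draws gives $(\eps,\delta/2)$.

For utility, first fix the lists. Call a state \textit{unfinished} if some $q(a)\geq\gamma N$, and let $W$ be the total weight of the labels. In an unfinished state, $W\geq e^{\kappa\gamma N}$. The symbol $\bot$ and the labels with $q(a)<\gamma N/2$ have total weight at most $w_\bot+kNe^{\kappa\gamma N/2}\leq W/2$. Hence $\sum_ap(a)q(a)\geq\gamma N/4$.

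Let $L_i'$ be the active part of list $i$, and let $q(a,b)$ count the lists in which both $a$ and $b$ are active. By the Cauchy--Schwarz inequality,
\[\sum_{a,b}p(a)p(b)q(a,b)=\sum_{i=1}^Np(L_i')^2\geq\frac1N\Big(\sum_ap(a)q(a)\Big)^2\geq\frac{\gamma^2N}{16}.\]
The pairs with $b\leq a$ contribute at least half of this sum. For such a pair, drawing $a$ lowers $q(b)$ by $q(a,b)$. This removes at least a fraction $1-e^{-\kappa q(a,b)}\geq q(a,b)/(2N)$ of the weight of $b$, by concavity and $\kappa N\geq1$. That weight is at least $Wp(b)$. So the expected decrease of $W$ is at least
\[W\sum_{b\leq a}p(a)p(b)\frac{q(a,b)}{2N}\geq\frac{\gamma^2W}{64}.\]
Counts never increase, so a finished state stays finished. Initially $W\leq kNe^{\kappa N}$, and $W\geq1$ in every unfinished state. The final state is therefore unfinished with probability at most
\[kNe^{\kappa N-\gamma^2T/64}\leq kNe^{1-\ell}\leq\gamma.\]

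We pass from the sample to $\pi$ by sample compression \cite{LW86}. The set $A$ is described by at most $T$ pairs of a user and a list position, so there are at most $(kN+1)^T$ descriptions. Fix a description and condition on the lists it names. At least $N/2$ other lists remain i.i.d. If the fixed level $b$ is active on mass more than $4\gamma$, then $q(b)<\gamma N$ has probability at most $e^{-\gamma N/4}\leq e^{-T\ell/2}$, by the Chernoff bound. The union bound over descriptions gives at most $e^{-T\ell/4}\leq\gamma$. So with probability at least $1-2\gamma$, the level $b$ is active on mass at most $4\gamma$.
\end{proof}

\subsection{Characterizing Learnability}

Our learner combines one finite learner for each selected level. Assume $\delta\leq1/2$, and put $\alpha_0=\alpha/4$. Identifying the points that $\CC_a$ does not distinguish gives a finite domain. So $\CC_a$ has an $(\eps/4,\delta/8)$-DP $\alpha_0$-learner $f_a$ whose sample size $m=\mathrm{poly}(d,1/\alpha,1/\eps,\log(1/\delta))\geq2$ does not depend on $a$. Take $B$ from Lemma~\ref{lm:noise} with parameters $(\eps/4,\delta/8)$ and $\Delta=1$. Set
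\[\gamma=\frac{\alpha_0}{6(2d+1)(m+1)},\qquad m'=m+2B+1,\qquad N'=\Big\lceil\frac{(T+1)m'}{\alpha_0}\Big\rceil,\]
where $T$ and $N$ are the parameters of $\mathrm{Select}$ for this $\gamma$. The mechanism $\mathrm{LevelLearn}$ has $N+N'$ users.
\begin{enumerate}
\item Run $\mathrm{Select}$ on the first $N$ users to obtain $A$. Group the other $N'$ users by $\mathrm{last}_A(x_i)$.
\item For each $a\in A$, let $N_a$ be the size of its group, and draw noise $Z_a$ as above. Record $a$ and whether $N_a+Z_a>m+B$. If this test passes, choose a uniformly random ordered committee of $m$ members of the group.
\item Apply $f_a$ to each committee, and call the result $\hat h_a$. Put $\hat h_a=0$ if the test for $a$ failed.
\end{enumerate}
The final hypothesis is $x\mapsto\hat h_{\mathrm{last}_A(x)}(x)$. This is a two-stage mechanism, with steps 1 and 2 as its first stage.

\begin{theorem}
\label{th:learn}
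Let $\CC$ be a concept class on a countable domain.
\begin{enumerate}
\item $\CC$ is learnable by finitary protocols, with any number of rounds, if and only if it is finite.
\item $\CC$ is learnable by general one-round protocols if and only if it is pure-DP learnable.
\item $\CC$ is learnable by general protocols if and only if $d=\Ldim(\CC)$ is finite. In that case two rounds and $\mathrm{poly}(d,1/\alpha,1/\eps,\log(1/\delta))$ users suffice.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Part 1.} Given finitely many hypotheses, divide the users among them. Each user reports, by $\eps$-DP randomized response, whether its hypothesis errs on its example. With enough users this finds a nearly best hypothesis, in one round and with $\delta=0$. So finite classes are learnable.

Conversely, take a finitary $1/10$-learner with $n\delta\leq1/10$. Apply Theorem~\ref{th:finite} on $\X\times\{0,1\}$ with $\eta=1/20$, and partition $\X$ into finitely many cells by the pair $(\chi(x,0),\chi(x,1))$. Suppose that two concepts $c,c'$ are nonconstant on a cell and differ there, say $c(x)=1$ and $c'(x)=0$. Choose $y,y'$ in the cell with $c(y)=0$ and $c'(y')=1$.

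Uniform samples from $\{(x,1),(y,0)\}$ and from $\{(y',1),(x,0)\}$ can be coupled to have equal colors. So the two views are at distance at most $1/5$. But accuracy requires $\Pr[h(x)=1]\geq4/5$ in the first case and $\Pr[h(x)=1]\leq1/5$ in the second, a contradiction. Thus $\CC$ has at most three restrictions to each cell, and it is finite.

\textit{Part 2.} Consider the following property, a form of the probabilistic representation of \cite{BNS13a}: for each $\alpha$ there are $p>0$ and a distribution $\mathcal H$ on hypotheses such that, for all $c$ and $\pi$, a draw from $\mathcal H$ has error at most $\alpha$ with probability at least $p$.

An $\alpha/4$-learner has error at most $\alpha$ with probability at least $3/4$. For a one-round learner with $n\delta\leq1/8$, Lemma~\ref{lm:oneround} with $t=n$ and $\eta=1/8$ gives the property, with $p=1/(2K)$. For a pure-DP learner, group privacy gives it.

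Conversely, given the property, draw $\lceil\ln(2/\alpha)/p\rceil$ hypotheses from $\mathcal H$ using the shared randomness, and choose among them as in Part 1. This is a one-round $(\eps,0)$-DP $O(\alpha)$-learner, and a curator can run it too. So the property is equivalent to both kinds of learnability.

\textit{Part 3.} A curator can simulate any protocol, so necessity follows from \cite{ALMM19}. For sufficiency we may assume $d\geq1$, and we analyze $\mathrm{LevelLearn}$. Since $\log k=O(d)$, its number of users is polynomial as claimed.

For privacy, a change among the first $N$ users is covered by Lemma~\ref{lm:select} and post-processing. A change among the others leaves $A$ unaffected and alters at most two groups, each by one insertion, deletion or replacement. Consider such a group. Its test is $(\eps/4,\delta/8)$-DP. If the test can pass on either dataset, then the group has at least $m$ members on both. The two committees can then be coupled to differ in at most one seat, so the outputs of $f_a$ are $(\eps/4,\delta/8)$-indistinguishable. Adding over both groups, the mechanism is $(\eps,\delta/2)$-DP.

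For utility, condition on $A$, and let $\pi_a$ be the mass of $G_a=\{x:\mathrm{last}_A(x)=a\}$. The test for $a$ always passes if $N_a\geq m'$. For each $j$,
\[\pi_a\Pr[\mathrm{Bin}(N',\pi_a)=j]=\frac{j+1}{N'+1}\Pr[\mathrm{Bin}(N'+1,\pi_a)=j+1].\]
Summing over $j<m'$ and $a\in A$, the sets $G_a$ whose test fails have expected total mass at most $(T+1)m'/N'\leq\alpha_0$.

Call $x$ \textit{bad} if some level in $\Crit(c)$ is active for it, and let $\beta_a$ be the probability of a bad point under $\pi(\cdot\mid G_a)$. By Lemma~\ref{lm:levels}, $c$ agrees with $h_a^c\in\CC_a$ on every point of $G_a$ that is not bad. Given that the test passes, the committee's points are i.i.d.\ from $\pi(\cdot\mid G_a)$. Their labels all agree with $h_a^c$ except with probability at most $m\beta_a$. So the expected error of $\hat h_a$ against $c$ on this distribution is at most $\alpha_0+(m+1)\beta_a$. By Lemma~\ref{lm:select},
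\[(m+1)\,\E\Big[\sum_a\pi_a\beta_a\Big]\leq(m+1)(2d+1)\cdot6\gamma=\alpha_0.\]
The expected error of the mechanism is thus at most $3\alpha_0$. Lemma~\ref{lm:tworound} with $\eta=\min(\alpha_0,\delta/2)$ turns it into a two-round $(\eps,\delta)$-DP $\alpha$-learner.
\end{proof}

The three families of classes are distinct. The point functions on $\N$ form an infinite class that is pure-DP learnable \cite{BNS13a}. The lines in the disjoint union of the planes $\mathbb F_p^2$, over all primes $p$, have Littlestone dimension $2$ and are not pure-DP learnable \cite{FX15}.

\section{Conclusion}

The universality of the shuffle model is limited to bounded domains. On unbounded ones, there are basic statistics for which no halting protocol needs asymptotically fewer users than publishing each record with probability $\delta$. For summation and for learning on countable domains, the curator's power can be recovered. This takes both a second round and a resource beyond finite strings, such as an infinite shared tape.

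Two questions remain. The first is quantitative: our limit theorem gives no rate, so it does not say how communication must grow with a finite $U$ when $n\ll1/\delta$. The second concerns efficiency. Our protocols use generic secure computation and protect only against the analyzer, and the levels of Lemma~\ref{lm:levels} need not be computable. It would be useful to reach the two-round ratio of Theorem~\ref{th:sum} with $1+o(1)$ messages per user.

\end{document}
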